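# The Worst-Case Round Complexity of Learning Contractive Regularized Mean-field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many rounds of simulation are needed to learn a finite, discounted, regularized mean-field game. We consider the games that satisfy the Lipschitz bounds behind the contraction theorem of Anahtarci, Kariksiz and Saldi. Their contraction constant is a sum $\kappa=c+m+g<1$, whose terms come from the dynamics, the mixing and the regularized policy. We show that, with polynomially many samples, the error can be reduced per round by any factor larger than the positive root $\lambda_*<\kappa$ of
$$(1-m)\lambda=c+\frac{g}{1+\lambda}.$$
This holds for every strongly convex regularizer. Under a side condition that the constants of those authors satisfy, no smaller factor is achievable in the worst case. The lower bound uses a specially constructed quadratic regularizer, with state and action spaces of size polylogarithmic in the inverse accuracy.

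## 1 Introduction

This paper is concerned with the speed at which a regularized mean-field game (MFG) can be learned from a simulator. Anahtarci, Kariksiz and Saldi [1] subtract a strongly convex function from the reward, prove that the mean-field equilibrium (MFE) operator is a contraction with some constant $\kappa$, and iterate a sampled version of this operator. Each iteration collects data at the mean-field term produced by the previous one. Accuracy $\varepsilon$ therefore takes about $\ln(1/\varepsilon)/\ln(1/\kappa)$ iterations, which cannot be run in parallel. We ask how far any algorithm can reduce this number of successive rounds.

The constant in [1] is a sum $\kappa=c+m+g$. Here $c$ measures the direct effect of the population on the transitions, $m$ is a mixing coefficient, and $g$ measures the effect of the population through the regularized policy. For the class of games defined by these bounds, and with polynomially many samples, we prove that the optimal number of rounds is
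$$(1+o(1))\,\frac{\ln(1/\varepsilon)}{\ln(1/\lambda_*)},\qquad (1-m)\lambda_*=c+\frac g{1+\lambda_*}.$$
The constants are fixed as $\varepsilon\to0$, and the worst case ranges over finite state spaces, finite action spaces and regularizers. The lower bound also needs $K+m<1$, where $K$ bounds the effect of an action on a transition. This is automatic in [1].

For example, let $c=m=0$. Then $\lambda_*^2+\lambda_*=g$. As the regularization is weakened and $\kappa=g$ tends to one, the optimal factor tends to $(\sqrt5-1)/2$. The ratio between the two asymptotic round counts is thus unbounded.

In the literature, contraction arguments underlie many learning algorithms for MFGs [2, 3, 4]. Recent works refine the conditions under which particular iterations contract [5, 6, 7]. In [8], computing a stationary equilibrium is shown to be PPAD-complete when no contraction is assumed. These works do not give the best rate over all algorithms in the contractive regime, and we are not aware of an earlier result that does.

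For abstract contractions, the optimal sequential factor is $\kappa/(1+\kappa)$ in one dimension [9], while in high-dimensional Hilbert spaces the factor $\kappa$ cannot be improved [10, 11]. For $\ell_\infty$- and $\ell_p$-contractions, there are query bounds polynomial in the dimension [12, 13]. Our dimension-free acceleration uses a structure that abstract contractions lack: in [1], $Q$-functions are controlled in the sup-norm and then passed through the gradient of a smooth convex function.

Our algorithm encloses the equilibrium $Q$-function in nested boxes and extrapolates their centers. It is related in spirit to the shrinking balls of geometric descent [14]. It also replaces one population step by an invariant distribution, as in [4]. Our lower bound reveals one random direction per round, following Nemirovski's approach to parallel optimization [15] (see also [16]). It combines Euclidean sections of $\ell_1$ [17] with an autoregressive sequence that is hard to predict, in the manner of Grenander [18].

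The remaining sections are organized as follows. Section 2 gives the model, and Section 3 treats the MFE operator. Section 4 presents the algorithm. Section 5 constructs the hard games and states the main result. Section 6 concludes, and the lemmas are proved in the Appendix.

**Notation.** For a finite set $\mathsf E$, $\mathcal P(\mathsf E)$ is the set of distributions on $\mathsf E$, and $\mathbf e_x$ is the point mass at $x$. We write $\|\cdot\|_1$, $|\cdot|$ and $\|\cdot\|_\infty$ for the $\ell_1$, Euclidean and sup norms. Distributions are row vectors.

## 2 Mean-Field Games

A game consists of finite sets $\mathsf X$ and $\mathsf A$, a transition probability $p(\cdot|x,a,\mu)$ and a reward $r(x,a,\mu)$, where $\mu\in\mathcal P(\mathsf X)$. The discount factor is $\beta\in(0,1)$, and the rewards lie in an interval of length $r_{\mathbf m}>0$.

### 2.1 Regularized Mean-Field Games

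Let $\Omega:\mathcal P(\mathsf A)\to\mathbb R$ be continuous and $\rho$-strongly convex with respect to $\|\cdot\|_1$. For $q\in\mathbb R^{\mathsf A}$, put $\Omega^*(q)=\max_u\{\langle q,u\rangle-\Omega(u)\}$ and let $S(q)$ be the maximizer. By the duality of strong convexity and smoothness (see [1, Proposition 3]), we have $S=\nabla\Omega^*$ and
$$\|S(q)-S(q')\|_1\le\|q-q'\|_\infty/\rho.\tag{1}$$

For each $\mu$, let $q_\mu\in\mathbb R^{\mathsf X\times\mathsf A}$ be the unique solution of
$$q_\mu(x,a)=r(x,a,\mu)+\beta\sum_y p(y|x,a,\mu)\,\Omega^*(q_\mu(y,\cdot)).\tag{2}$$
The optimal policy is $f_\mu(x)=S(q_\mu(x,\cdot))$, and its transition matrix is $P_\mu(\cdot|x)=\sum_af_\mu(x)(a)\,p(\cdot|x,a,\mu)$. A pair $(\pi_*,\mu_*)$ is an *equilibrium* if $\pi_*=f_{\mu_*}$ and $\mu_*=\mu_*P_{\mu_*}$.

**Assumption A.** There are constants $c,m\ge0$ and $K,L>0$ such that, for all arguments,

- (a) $\|p(\cdot|x,a,\mu)-p(\cdot|x,a,\mu')\|_1\le c\|\mu-\mu'\|_1$;
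- (b) $\|p(\cdot|x,a,\mu)-p(\cdot|x,a',\mu)\|_1\le2K$;
- (c) $\|q_\mu-q_{\mu'}\|_\infty\le L\|\mu-\mu'\|_1$;
- (d) $\|P_\mu(\cdot|x)-P_\mu(\cdot|x')\|_1\le2m$;
- (e) $\kappa:=c+m+g<1$, where $g:=KL/\rho$.

### 2.2 Learning in Rounds

We use the simulator of [1]. A call specifies $(x,u,\mu)$ with $u\in\mathcal P(\mathsf A)$. It returns $\sum_au(a)r(x,a,\mu)$ and a sample from $\sum_au(a)p(\cdot|x,a,\mu)$.

**Definition 1.** An *$(R,T)$-learner* is a randomized algorithm that makes at most $T$ calls in at most $R$ rounds. The calls in each round are chosen using the answers from earlier rounds. The learner knows $\mathsf X,\mathsf A,\Omega$ and the constants above, and it outputs a distribution $\hat\mu$ and a policy $\hat\pi$.

Throughout, $C$ denotes positive constants that depend only on $c,m,K,L,\rho,\beta,r_{\mathbf m}$ and the rate $\lambda$ under discussion.

## 3 Mean-Field Equilibrium Operator

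The MFE operator is $H(\mu)=\mu P_\mu$. We repeatedly use Dobrushin's inequality: if the rows of a matrix $P$ are within $\ell_1$-distance $2b$ of each other and $v$ has sum zero, then $\|vP\|_1\le b\|v\|_1$.

**Proposition 1** (cf. [1, Proposition 2]). *Under Assumption A, $H$ is a $\kappa$-contraction in $\|\cdot\|_1$. In particular, the equilibrium is unique.*

*Proof.* Write $H(\mu)-H(\mu')=(\mu-\mu')P_{\mu'}+\mu(P_\mu-P_{\mu'})$. By (d), the first term has norm at most $m\|\mu-\mu'\|_1$. By (a)–(c) and (1), each row of $P_\mu-P_{\mu'}$ has norm at most $(c+g)\|\mu-\mu'\|_1$. ∎

**Remark 1.** Assumption 1 of [1] requires $r$ and $p$ to be $L_1$- and $K_1$-Lipschitz for the metric $1_{\{x\ne x'\}}+2\cdot1_{\{a\ne a'\}}+\|\mu-\mu'\|_1$. With
$$K_{H_1}=\frac{L_1}{(1-\beta)(1-\beta K_1/2)},\qquad K_H=\frac{3K_1}2\Big(1+\frac{K_{H_1}}\rho\Big),$$
Assumption 2 of [1] requires $K_{H_1}>0$ and $K_H<1$. The proofs of [1, Lemma 3 and Proposition 2] then give Assumption A with
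$$c=K=K_1,\qquad L=K_{H_1},\qquad m=K_H/3,\qquad\kappa=K_H.$$

**Remark 2.** If $K+m<1$, the factor $\kappa$ is sharp for the iteration of $H$. Take $\mathsf X=\mathsf A=\{\pm1\}$ and $\Omega(u)=\frac\rho2(u(1)-u(-1))^2$. Let $z(\mu)$ be the mean of $\mu$, clipped to $[-t,t]$. Let the next state have mean $mx+Ka+cz(\mu)$, and let the reward be $1+L'az(\mu)$ with $0<L'<L$. For small $t$, Assumption A holds, and near the equilibrium $H$ multiplies the mean by $c+m+KL'/\rho$.

We define $\lambda_*=\lambda_*(c,m,g)$ as the unique positive solution of
$$(1-m)\lambda=c+\frac g{1+\lambda}.\tag{3}$$
It is continuous in $(c,m,g)$ and satisfies $\lambda_*<(c+g)/(1-m)\le\kappa$.

Put $q_*=q_{\mu_*}$ and $B(q,q')=\Omega^*(q)-\Omega^*(q')-\langle S(q'),q-q'\rangle$. In the analysis, we measure the error of $y\in\mathbb R^{\mathsf X\times\mathsf A}$ by
$$h(y)=\frac1L\Big(2\rho\sum_x\mu_*(x)\,B\big(y(x,\cdot),q_*(x,\cdot)\big)\Big)^{1/2}.$$

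**Lemma 1.** *The function $h$ has the following properties.*

1. $h(y)\le\|y-q_*\|_\infty/L$.
2. $K\sum_x\mu_*(x)\|S(y(x,\cdot))-\pi_*(x)\|_1\le g\,h(y)$.
3. *If $\|v\|_\infty\le L$, then $t\mapsto t^2-h(y+tv)^2$ is convex on $\mathbb R$.*

*Proof.* See Appendix 7.1. ∎

## 4 Learning Algorithm

We begin with the information obtained in one round. A *$\zeta$-estimate at $\mu$* is a transition kernel $\hat p$ and an array $\hat q$ such that
$$\max_{x,a}\|\hat p(\cdot|x,a)-p(\cdot|x,a,\mu)\|_1\le c\zeta,\qquad\|\hat q-q_\mu\|_\infty\le L\zeta.$$
For such an estimate, the distribution
$$\hat H(\mu)=\sum_{x,a}\mu(x)\,S(\hat q(x,\cdot))(a)\,\hat p(\cdot|x,a)$$
is within $(c+g)\zeta\le\zeta$ of $H(\mu)$.

**Lemma 2.** *Let $c>0$ and $\zeta,\delta\in(0,1)$. One round of $C|\mathsf X||\mathsf A|\zeta^{-2}\big(|\mathsf X|+\ln(|\mathsf A|/\delta)\big)$ calls yields a $\zeta$-estimate at any given $\mu$ with probability at least $1-\delta$.*

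*Proof.* See Appendix 7.2. ∎

Fix $\lambda\in(\lambda_*,1)$. Increasing $c$ slightly, we may assume $c>0$. Put
$$\bar c=\frac c{1-m}+\eta,\qquad\bar g=\frac g{1-m},\qquad\bar\lambda=\lambda_*(\bar c,0,\bar g),$$
where $\eta\in(0,1)$ is small enough that $\bar c+\bar g<1$ and $\bar\lambda<\lambda$. Next, choose an integer $M\ge2$ and $\bar s\in(0,(1-m)/2)$ such that
$$\frac{c+g(\nu+2/M)}{1-m-2\bar s}\le\bar c+\bar g\nu-\frac\eta2\qquad\text{for all }\nu\in[0,1].\tag{4}$$
Finally, put $\sigma=\bar c(1-\bar c-\bar g)$ and $C_1=M^2/\sigma^2$, and choose an integer $J\ge3$ with
$$8C_1\bar\lambda^{J-2}\le(1-\kappa)\lambda^{J+1}.\tag{5}$$

The learner works in phases of $J+1$ rounds. It does not know how far to extrapolate, so it tries all choices from the grid $\mathsf G=\{0,1/M,\dots,1-1/M\}$.

**Algorithm 1 (one phase).** The inputs are $\mu_0$ and a number $e\in(0,\bar s/2]$ with $\|\mu_0-\mu_*\|_1\le e$. Put $s_0=2e$ and $\zeta=\frac\eta2\bar c^Js_0$.

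For all words $(\nu_0,\dots,\nu_{J-1})\in\mathsf G^J$ in parallel, perform the following steps for $j=0,\dots,J-1$. Words with the same first $j$ letters share the estimate in step 1.

1. Obtain a $\zeta$-estimate $(\hat p_j,\hat q_j)$ at $\mu_j$.
2. If $j=0$, put $y_0=\hat q_0$ and $\ell_0(t)\equiv y_0$. Otherwise, obtain $y_j$ by clipping $\hat q_j$ coordinatewise to the box with center $y_{j-1}$ and radius $L(s_{j-1}-s_j)$, and put
$$\ell_j(t)=y_j+\frac{s_j-t}{s_{j-1}-s_j}\,(y_j-y_{j-1}).$$
3. Put $\tilde y_j=\ell_j((\nu_j+1/M)s_j)$. Let $\mu_{j+1}$ be an invariant distribution of
$$\hat P_j(\cdot|x)=\sum_aS(\tilde y_j(x,\cdot))(a)\,\hat p_j(\cdot|x,a).$$
4. Put $s_{j+1}=\theta_js_j$, where $\theta_j=\bar c+\bar g\nu_j$.

In one more round, obtain a $\zeta$-estimate at each of the $M^J$ candidates $\mu_J$. Return a candidate that minimizes $\|\hat H(\mu_J)-\mu_J\|_1$.

An individual ratio $\theta_j$ may exceed $\bar\lambda$. The next lemma controls the product of the ratios, and it is the source of equation (3).

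**Lemma 3.** *For $0\le j<J$, let $\nu_j\in\mathsf G$, $\theta_j=\bar c+\bar g\nu_j$ and $d_j\in[0,1]$. Suppose that, for $1\le j<J$,*
$$d_j\le\frac{1-\nu_j}{\theta_{j-1}(1-\theta_{j-1}\nu_j)}\,d_{j-1},\qquad\text{and}\qquad d_{j-1}\ge\frac\sigma{M^2}\ \text{ whenever }\nu_j>0.\tag{6}$$
*Then $\theta_0\cdots\theta_{J-1}\le C_1\bar\lambda^{J-2}$.*

*Proof.* See Appendix 7.3. ∎

**Theorem 1.** *Suppose that Assumption A holds. Let $\lambda\in(\lambda_*,1)$ and $\varepsilon,\delta\in(0,1)$. There is an $(R,T)$-learner with*
$$R\le\frac{\ln(1/\varepsilon)}{\ln(1/\lambda)}+C,\qquad T\le\frac{C|\mathsf X||\mathsf A|}{\varepsilon^2}\Big(|\mathsf X|+\ln\frac{|\mathsf A|R}\delta\Big),$$
*which uses at most $C$ mean-field terms per round and satisfies, with probability at least $1-\delta$,*
$$\|\hat\mu-\mu_*\|_1\le\varepsilon,\qquad\max_x\|\hat\pi(x)-\pi_*(x)\|_1\le\varepsilon.$$

*Proof.* Suppose first that all estimates are accurate.

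*Step 1: a good word.* Within one phase, we choose a word letter by letter so that
$$\|\mu_j-\mu_*\|_1+\zeta\le s_j\qquad(0\le j\le J).\tag{7}$$
This holds for $j=0$. Suppose that it holds up to some $j<J$. Then $\|\hat q_j-q_*\|_\infty\le Ls_j$, and each row of $\hat p_j$ is within $cs_j$ of the corresponding row of $p(\cdot|\cdot,\cdot,\mu_*)$.

We also have $\|y_j-q_*\|_\infty\le Ls_j$, by induction. This is clear for $j=0$ and for unclipped coordinates. If a coordinate is clipped from above, then in that coordinate
$$y_j-Ls_j\le\hat q_j-Ls_j\le q_*\le y_{j-1}+Ls_{j-1}=y_j+Ls_j.$$
Clipping from below is symmetric. By Lemma 1(1), $h(y_j)\le s_j$.

Let $\nu_j$ be the smallest $\nu\in\mathsf G$ for which
$$h\big(\ell_j((\nu+1/M)s_j)\big)\le(\nu+2/M)s_j.\tag{8}$$
It exists, because $\nu=1-1/M$ satisfies (8).

The line $\ell_j$ has speed at most $L$ in the sup-norm, so $\|\tilde y_j-q_*\|_\infty\le2Ls_j$. Writing $P_*=P_{\mu_*}$, we obtain
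$$\|\hat P_j(\cdot|x)-P_*(\cdot|x)\|_1\le cs_j+K\|S(\tilde y_j(x,\cdot))-\pi_*(x)\|_1\le(c+2g)s_j\le2\bar s.$$
The vector $v=\mu_{j+1}-\mu_*$ satisfies $v=vP_*+v(\hat P_j-P_*)+\mu_*(\hat P_j-P_*)$. By (d) and Lemma 1(2),
$$(1-m-2\bar s)\|v\|_1\le cs_j+g\,h(\tilde y_j).$$
Now (8) and (4) give $\|v\|_1\le s_{j+1}-\frac\eta2s_j$. Since $s_j\ge\bar c^Js_0$, this proves (7) for $j+1$.

*Step 2: the radii along the good word.* Put $d_j=1-h(y_j)^2/s_j^2\in[0,1]$. Fix $1\le j<J$. By Lemma 1(3), the function $\Delta(t)=t^2-h(\ell_j(t))^2$ is convex. It satisfies
$$\Delta(s_j)=d_js_j^2,\qquad\Delta(s_{j-1})=d_{j-1}s_{j-1}^2.$$
If $\nu_j=0$, then $\Delta(\nu_js_j)\le0$. If $\nu_j>0$, then $\nu_j-1/M$ violates (8), and so $\Delta(\nu_js_j)\le-s_j^2/M^2$.

We have $s_j=ws_{j-1}+(1-w)\nu_js_j$, where
$$w=\frac{\theta_{j-1}(1-\nu_j)}{1-\theta_{j-1}\nu_j}\in(0,\theta_{j-1}].$$
Convexity therefore gives
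$$0\le d_j\le\frac w{\theta_{j-1}^2}\,d_{j-1}-\frac{1-w}{M^2}\,1_{\{\nu_j>0\}}.$$
This proves the first part of (6). When $\nu_j>0$, it also gives $d_{j-1}\ge\theta_{j-1}(1-\theta_{j-1})/M^2\ge\sigma/M^2$. By Lemma 3, the good word has $s_J\le e':=2C_1\bar\lambda^{J-2}e$.

*Step 3: selection.* By (7), we have $\zeta\le e'$, and the good candidate satisfies $\|H(\mu_J)-\mu_J\|_1\le2e'$. The returned candidate $\mu$ therefore satisfies $\|H(\mu)-\mu\|_1\le4e'$. By Proposition 1 and (5),
$$\|\mu-\mu_*\|_1\le\frac{4e'}{1-\kappa}\le\lambda^{J+1}e.$$

*Step 4: the complete learner.* First iterate $\mu\leftarrow\hat H(\mu)$ with $\zeta=(1-\kappa)\bar s/4$. After $C$ rounds the error is at most $e=\bar s/2$. Then run phases, multiplying $e$ by $\lambda^{J+1}$ after each one, until $e\le\varepsilon\min\{1,\rho/(2L)\}$. Call the result $\hat\mu$.

Finally, obtain an $e$-estimate at $\hat\mu$ and put $\hat\pi(x)=S(\hat q(x,\cdot))$. By (1), the policy error is at most $2Le/\rho\le\varepsilon$.

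The bound on $R$ follows. Apply Lemma 2 with failure probability $\delta/(CR)$ to each estimate. The accuracies decrease geometrically over the phases and stay above $\varepsilon/C$, which gives the bound on $T$. ∎

## 5 Lower Bound

In this section, we show that no factor below $\lambda_*$ is achievable. We use two published facts.

- **Euclidean sections** [17]. For each $\eta>0$ there is $C_\eta$ such that, for every $d$, there are $n\le C_\eta d$ and a linear map $U_0:\mathbb R^d\to\mathbb R^n$ with $|z|\le\|U_0z\|_1\le(1+\eta)|z|$ for all $z$.
- **Gaussian concentration** [19, Theorem 5.6]. If $\xi\sim N(0,I_d/d)$ and $F$ is $b$-Lipschitz, then each of the events $\pm(F(\xi)-\mathbb EF(\xi))\ge t$ has probability at most $\exp(-dt^2/(2b^2))$.

**Theorem 2.** *Fix constants as in Assumption A with $K+m<1$, and let $\lambda\in(0,\lambda_*)$. For all integers $R,T\ge1$, there are sets with*
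$$|\mathsf A|\le|\mathsf X|\le CR\ln(2RT)$$
*and a quadratic, $\rho$-strongly convex regularizer with the following property. For every $(R,T)$-learner, there is a game satisfying Assumption A on which, with probability at least $9/10$,*
$$\|\hat\mu-\mu_*\|_1\ge\frac{\lambda^R}{C|\mathsf X|}\qquad\text{and}\qquad\max_x\|\hat\pi(x)-\pi_*(x)\|_1\ge\frac{\lambda^R}{C|\mathsf X|}.$$
*This remains true if a call at $\mu$ returns the entire arrays $r(\cdot,\cdot,\mu)$ and $p(\cdot|\cdot,\cdot,\mu)$ exactly. The game satisfies Assumption 1 of [1] with $L_1=L$ and $K_1=\max\{c,K,2m\}$, and its reward does not depend on $x$.*

*Proof.* Exact arrays allow the learner to simulate ordinary calls, so we treat that case.

*Step 1: spaces and regularizer.* Since $\lambda<\lambda_*$, we can fix $\eta\in(0,1/4]$ with
$$\frac{(1-\eta)^2}{(1+\eta)^5}\cdot\frac{c+g/(1+\lambda)}{1-m}\ge(1+\eta)\lambda.\tag{9}$$
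Let $N=R+N_0$, where $N_0\ge1$ is the least integer with $\lambda^{N_0}\le\eta$. Let $d=\lceil C\ln(2NT)\rceil$ with $C$ sufficiently large. In particular, $\mathbb E|\xi|\ge1-\eta$ for $\xi\sim N(0,I_d/d)$.

Take $U_0$ as above, and put
$$\mathsf A=\{1,\dots,2n\},\qquad\mathsf X=\{0,\dots,N\}\times\mathsf A,\qquad Uz=\tfrac12(U_0z,-U_0z).$$
Let $\iota_j$ place a vector of $\mathbb R^{\mathsf A}$ in block $j$ of $\mathbb R^{\mathsf X}$. Let $\pi_0$ and $\bar\mu$ be the uniform distributions on $\mathsf A$ and $\mathsf X$.

Every $u\in\mathbb R^{\mathsf A}$ with sum one has a unique representation $u=\pi_0+Uz+w$, where $w$ has sum zero and is orthogonal to the range of $U$. Define
$$\Omega(u)=\frac\rho2\big((1+\eta)^3|z|^2+\Gamma|w|^2\big),$$
where $\Gamma\ge(1+1/\eta)|\mathsf A|$ will be chosen last. This function is $\rho$-strongly convex, because
$$\|Uz+w\|_1^2\le(1+\eta)\|Uz\|_1^2+(1+1/\eta)\|w\|_1^2\le(1+\eta)^3|z|^2+\Gamma|w|^2.$$

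By the Hahn–Banach theorem, every $\omega\in\mathbb R^d$ equals $U_0^{\top}v_0$ for some $v_0$ with $\|v_0\|_\infty\le|\omega|$. Take such a $v_0$ of least Euclidean norm, and put $v(\omega)=(v_0,-v_0)$. Then
$$U^\top v(\omega)=\omega,\qquad\|v(\omega)\|_\infty\le|\omega|,\qquad\langle\pi_0,v(\omega)\rangle=0.\tag{10}$$

*Step 2: a random target.* Let $\xi_1,\dots,\xi_N$ be independent with law $N(0,I_d/d)$, and put $\xi_j=0$ for $j>N$. Let $\mathcal F_j$ be generated by $\xi_1,\dots,\xi_j$. Define
$$\omega_0=0,\qquad\omega_j=\lambda\omega_{j-1}+\sqrt{1-\lambda^2}\,\xi_j\quad(j\ge1).$$
Each $\omega_j$ is centered Gaussian with covariance at most $I_d/d$, and $\omega_j=\lambda^{j-N}\omega_N$ for $j>N$. Hence the event
$$\mathcal E=\{|\xi_j|\le1+\eta\text{ and }|\omega_j|\le1+\eta\text{ for all }j\}$$
has probability at least $1-2Ne^{-d\eta^2/2}$. Summing geometric series gives
$$\sum_{j\ge1}\lambda^{j-1}\omega_j=\frac1{\sqrt{1-\lambda^2}}\sum_{j=1}^N\lambda^{j-1}\xi_j.\tag{11}$$

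Put $\tau_j=\tau_0\lambda^j$, where $\tau_0=1/(C|\mathsf X|)$ is small enough that
$$c\tau_0\le\frac{1-m-K}{|\mathsf X|},\qquad\frac{L\tau_0}\rho\le\min\Big\{\frac1{|\mathsf A|},\,\eta(1-\beta)\Big\},\qquad L\tau_0\le\frac{r_{\mathbf m}}2.\tag{12}$$
With $c'=c/(1+\eta)^2$, $L'=L/(1+\eta)^2$ and $g'=g/(1+\eta)^5$, define
$$\pi^\circ=\pi_0+\frac{g'(1-\lambda)}{K\sqrt{1-\lambda^2}}\sum_{j=1}^N\tau_{j-1}U\xi_j,$$
$$\mu^\circ=\frac1{1-m}\Big(K\iota_0\pi^\circ+(1-m-K)\bar\mu+c'(1-\lambda)\sum_{j=1}^N\tau_{j-1}\,\iota_jU\xi_j\Big).$$

For $0\le j\le N$, let
$$D_j(\mu)=\mathbb E\big[\|\mu-\mu^\circ\|_1\,\big|\,\mathcal F_j\big].$$
Each $D_j$ is 1-Lipschitz in $\mu$. Let $Z_j$ be the part of $\mu^\circ$ that is linear in $\xi_{j+1},\dots,\xi_N$. Since $Z_j$ is symmetric and independent of $\mathcal F_j$, the triangle inequality gives $D_j(\mu)\ge\mathbb E\|Z_j\|_1$. Adding the contributions of the blocks, we find
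$$\mathbb E\|Z_j\|_1\ge\frac{(1-\eta)\tau_j}{1-m}\Big(\frac{g'}{1+\lambda}\sqrt{1-\lambda^{2(N-j)}}+c'(1-\lambda^{N-j})\Big).$$
By (9) and the choice of $N_0$,
$$D_j(\mu)\ge(1+\eta)\tau_{j+1}\qquad\text{for all }\mu\text{ and all }j\le R.\tag{13}$$

*Step 3: the game.* Define
$$\psi_j(\mu)=\min_{0\le i\le j}\{D_i(\mu)-\eta\tau_{i+1}\},\qquad\psi=\psi_N.$$
The function $\psi$ is 1-Lipschitz, and $\psi(\mu)\le\|\mu-\mu^\circ\|_1$. By (13), $\psi_j\ge\tau_{j+1}$ for $j\le R$.

For $j\ge1$, let $\phi_j(t)$ be the length of $[\tau_j,\tau_{j-1}]\cap[t,\infty)$. Then $\sum_j\phi_j\le\tau_0$ and $\sum_j|\phi_j(t)-\phi_j(t')|\le|t-t'|$. The game is
$$r(x,\cdot,\mu)=r_\mu:=\frac{r_{\mathbf m}}2+L'\sum_{j\ge1}\phi_j(\psi(\mu))\,v(\omega_j),\tag{14}$$
$$p(\cdot|x,a,\mu)=m\mathbf e_x+K\mathbf e_{(0,a)}+(1-m-K)\bar\mu+c'\sum_{j=1}^N\phi_j(\psi(\mu))\,\iota_jU\xi_j.\tag{15}$$

We verify the assumptions on the event $\mathcal E$. The last term of (15) has sum zero and norm at most $c\tau_0$. By (12), $p$ is a transition probability, and the rewards lie in $[0,r_{\mathbf m}]$. Conditions (a) and (b), and Assumption 1 of [1], follow directly. Moreover,
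$$\|r_\mu-r_{\mu'}\|_\infty\le\frac L{1+\eta}\|\mu-\mu'\|_1.$$

The reward does not depend on $x$, so (2) gives $q_\mu(x,\cdot)=r_\mu+\frac\beta{1-\beta}\Omega^*(r_\mu)$. The optimal policy is therefore $S(r_\mu)$ in every state, which proves (d).

On the segment from $r_\mu$ to $r_{\mu'}$, (1) gives $\|S-\pi_0\|_1\le L\tau_0/\rho$. By (10), $\langle\pi_0,r_\mu-r_{\mu'}\rangle=0$. Integrating $S=\nabla\Omega^*$ along the segment and using (12), we get
$$|\Omega^*(r_\mu)-\Omega^*(r_{\mu'})|\le\eta(1-\beta)\|r_\mu-r_{\mu'}\|_\infty.$$
This proves (c).

*Step 4: the equilibrium.* We remain on $\mathcal E$. Over vectors with sum one, $\langle r_\mu,u\rangle-\Omega(u)$ is maximized by $u=\pi_0+Uz+w$, where
$$z=\frac{L'}{\rho(1+\eta)^3}\sum_{j\ge1}\phi_j(\psi(\mu))\,\omega_j,\qquad\|w\|_1\le\frac{|\mathsf A|L\tau_0}{\rho\Gamma}.$$
By strong convexity, $\|u-\pi_0\|_1\le L\tau_0/\rho\le1/|\mathsf A|$. Thus $u$ is a distribution and equals $S(r_\mu)$.

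By (11), $\pi^\circ$ equals $\pi_0+Uz$ for the value of $z$ in which every $\phi_j$ is at its maximum $(1-\lambda)\tau_{j-1}$. In particular, $\|\pi^\circ-\pi_0\|_1\le L\tau_0/\rho$, so $\pi^\circ$ and $\mu^\circ$ are distributions. Since $\psi(\mu^\circ)\le0$, every $\phi_j$ is at its maximum when $\mu=\mu^\circ$. Hence
$$f_{\mu^\circ}(x)=\pi^\circ+w,\qquad H(\mu^\circ)=\mu^\circ+K\iota_0w.$$
Proposition 1 and (1) now yield
$$\|\mu_*-\mu^\circ\|_1+\max_x\|\pi_*(x)-\pi^\circ\|_1\le C/\Gamma.\tag{16}$$

*Step 5: each round reveals one vector.* Fix the learner's internal randomness, and let it behave in any fixed way on invalid answers. Consider a *truncated run*, in which the calls of round $j+1$ are answered by (14) and (15) with $\psi_j$ in place of $\psi$.

Since $\psi_j\ge\tau_{j+1}$, the terms with index greater than $j+1$ vanish. These answers are therefore $\mathcal F_{j+1}$-measurable functions of the calls. By induction, the calls of round $j+1$ are $\mathcal F_j$-measurable, and the output is $\mathcal F_R$-measurable.

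Let $\mu$ be $\mathcal F_j$-measurable, and let $j<i\le N$. Given $\mathcal F_{i-1}$, the variable $D_i(\mu)$ has mean $D_{i-1}(\mu)$. Since $c+g<1-m$, its Lipschitz constant as a function of $\xi_i$ is at most $(1-\lambda)\tau_{i-1}/\sqrt{1-\lambda^2}$. Gaussian concentration gives
$$\Pr\big[D_i(\mu)-\eta\tau_{i+1}<D_{i-1}(\mu)-\eta\tau_i\big]\le e^{-\gamma d},\qquad\gamma=\tfrac12\eta^2\lambda^2(1-\lambda^2).$$
If none of these events occurs for $i>j$, then $\psi(\mu)=\psi_j(\mu)$.

Apply this to every call of the truncated run and to its output $\hat\mu$. Outside an event of probability $(T+1)Ne^{-\gamma d}$, the truncated run coincides with the true run, and
$$\|\hat\mu-\mu^\circ\|_1\ge\psi(\hat\mu)=\psi_R(\hat\mu)\ge\tau_{R+1}.$$

For the policy, fix a state $x$, and let $b\ge\tau_R/C$ be the coefficient of $U\xi_{R+1}$ in $\pi^\circ$. In the truncated run, condition on all the $\xi_i$ except $\xi_{R+1}$. By symmetry, $\|\hat\pi(x)-\pi^\circ\|_1$ has conditional mean at least $(1-\eta)b$. It is $(1+\eta)b$-Lipschitz in $\xi_{R+1}$. Hence it is at least $b/2$, except with probability $e^{-d/50}$.

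By the choice of $d$, the exceptional events, including $\mathcal E^c$, have total probability at most $1/10$. Choose $\Gamma$ so that the right side of (16) is at most $\min\{\tau_{R+1}/2,b/4\}$. This choice does not depend on the learner. Averaging over the learner's randomness and using Fubini's theorem, we obtain a realization in $\mathcal E$ with the required property. ∎

We can now state the main result. Fix $k\ge3$ and the constants of Section 2. Let $R^*(\varepsilon)$ be the least $R$ with the following property: for every $\mathsf X$, $\mathsf A$ and $\rho$-strongly convex $\Omega$, some $\big(R,(|\mathsf X||\mathsf A|/\varepsilon)^k\big)$-learner has error at most $\varepsilon$ with probability at least $2/3$ on every game satisfying Assumption A. The error may be that of the mean-field term, that of the policy, or the larger of the two.

**Corollary 1.** *If $c+m+g<1$ and $K+m<1$, then*
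$$\lim_{\varepsilon\to0}\frac{R^*(\varepsilon)}{\ln(1/\varepsilon)}=\frac1{\ln(1/\lambda_*)}.$$

*Proof.* For small $\varepsilon$, the learner of Theorem 1 respects the budget. Letting $\lambda\downarrow\lambda_*$ gives the upper bound.

For the lower bound, fix $\lambda<\lambda_*$ and $\alpha\in(0,1)$. Apply Theorem 2 with
$$T=\lceil\varepsilon^{-2k}\rceil,\qquad R=\Big\lfloor\frac{\alpha\ln(1/\varepsilon)}{\ln(1/\lambda)}\Big\rfloor.$$
Then $|\mathsf X|=O(\ln^2(1/\varepsilon))$. For small $\varepsilon$, the budget is at most $T$, while both error bounds are at least $\varepsilon^\alpha/(C|\mathsf X|)>\varepsilon$. Let $\alpha\uparrow1$ and $\lambda\uparrow\lambda_*$. ∎

The hypotheses of [1] are more restrictive than Assumption A with the constants of Remark 1. For them, we obtain the following bounds.

**Corollary 2.** *Consider the games satisfying Assumptions 1 and 2 of [1] with fixed $K_1,L_1>0$, and define $R^*$ for this class. Put*
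$$\lambda_-=\lambda_*\Big(K_1,\frac{K_1}2,\frac{K_1L_1}\rho\Big),\qquad\lambda_+=\lambda_*\Big(K_1,\frac{K_H}3,\frac{K_1K_{H_1}}\rho\Big)<K_H.$$
*Then, as $\varepsilon\to0$,*
$$\frac{1-o(1)}{\ln(1/\lambda_-)}\le\frac{R^*(\varepsilon)}{\ln(1/\varepsilon)}\le\frac{1+o(1)}{\ln(1/\lambda_+)}.$$
*For the subclass whose rewards do not depend on $x$, the ratio converges to $1/\ln(1/\lambda_-)$.*

*Proof.* The rewards lie in an interval of length $5L_1$, so the upper bound follows from Remark 1 and Theorem 1. The lower bound follows as in Corollary 1, using Theorem 2 with $c=K=2m=K_1$ and $L=L_1$.

The hard games belong to the subclass. In that subclass, the optimal policy is $S(r_\mu)$ in every state, so (d) holds with $m=K_1/2$. The proofs of Proposition 1 and Theorem 1 use only that $q_\mu$ satisfies (c), can be estimated, and determines the policy through $S$. They therefore apply with $r_\mu$ in place of $q_\mu$ and with $L=L_1$. ∎

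**Remark 3.** The numerical example of [1] uses $K_1=L_1=\beta=0.2$ and $\rho=0.15$. For these constants, $K_H\approx0.810$ and $\lambda_+\approx0.571$. The guaranteed asymptotic number of rounds decreases by a factor of about $2.7$.

## 6 Conclusion

We have determined the optimal worst-case rate per round for the games described by the contraction estimates of [1], under the condition $K+m<1$. The iteration of the MFE operator is never optimal for this class. A bounded number of mean-field terms per round achieves any factor above $\lambda_*$, and polynomially many exact evaluations cannot achieve a factor below it.

Several questions remain. The number $M^J$ of mean-field terms is large and grows as $\lambda\downarrow\lambda_*$, and we do not know the best rate with one term per round. Theorem 1 covers entropy regularization, but Theorem 2 uses a different regularizer, so the optimal factor for entropy may be smaller than $\lambda_*$. Finally, the gap in Corollary 2 is open for state-dependent rewards.

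## 7 Appendix

### 7.1 Proof of Lemma 1

Integrating (1) along a segment gives $B(q,q')\le\|q-q'\|_\infty^2/(2\rho)$. This proves the first claim.

For the second, note that
$$B(q,q')=\Omega^*(q)-\big(\langle q,S(q')\rangle-\Omega(S(q'))\big).$$
This is the suboptimality of $S(q')$ for a $\rho$-strongly concave function whose maximizer is $S(q)$. It is therefore at least $\frac\rho2\|S(q)-S(q')\|_1^2$. The Cauchy–Schwarz inequality gives
$$\sum_x\mu_*(x)\|S(y(x,\cdot))-\pi_*(x)\|_1\le Lh(y)/\rho,$$
and the claim follows from $g=KL/\rho$.

For the third, we compute
$$\frac d{dt}h(y+tv)^2=\frac{2\rho}{L^2}\sum_x\mu_*(x)\big\langle S((y+tv)(x,\cdot))-\pi_*(x),\,v(x,\cdot)\big\rangle.$$
By (1), this is Lipschitz in $t$ with constant $2\|v\|_\infty^2/L^2\le2$. Hence the derivative of $t^2-h(y+tv)^2$ is nondecreasing. ∎

### 7.2 Proof of Lemma 2

Make $n$ calls at $(x,\mathbf e_a,\mu)$ for each pair $(x,a)$, and let $\hat p$ be the empirical kernel. Apply Hoeffding's inequality to each subset of $\mathsf X$. Every row then has $\ell_1$-error at most $t$, except with probability $|\mathsf X||\mathsf A|2^{|\mathsf X|}e^{-nt^2/2}$.

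The rewards are observed exactly. Let $\hat q$ solve (2) with $\hat p$ in place of $p$. The function $\Omega^*$ is 1-Lipschitz in the sup-norm. Thus the oscillation of $V(x)=\Omega^*(q_\mu(x,\cdot))$ satisfies $\operatorname{osc}V\le r_{\mathbf m}+\beta\operatorname{osc}V$. Subtracting the two Bellman equations gives
$$\|\hat q-q_\mu\|_\infty\le\beta\|\hat q-q_\mu\|_\infty+\frac{\beta r_{\mathbf m}t}{2(1-\beta)}.$$
It suffices to take $t=\zeta\min\{c,\,L(1-\beta)^2/r_{\mathbf m}\}$. ∎

### 7.3 Proof of Lemma 3

Note that $\bar c<\bar\lambda<\bar c+\bar g<1$ and $C_1\ge1$. If $\nu_j=0$ for all $j\ge2$, the product is at most $\bar c^{J-2}$, and we are done.

Otherwise, let $n+1\ge2$ be the last index with $\nu_{n+1}>0$. By (6),
$$\frac\sigma{M^2}\le d_n\le\prod_{j=1}^n\frac{1-\nu_j}{\theta_{j-1}(1-\theta_{j-1}\nu_j)}.$$
Since $\theta_0(1-\theta_0\nu_1)\ge\sigma\ge\sigma\theta_n(1-\theta_n\nu_1)$, we may replace $\theta_0$ by $\theta_n$ at the cost of a factor $\sigma$. Writing $j^-$ for the cyclic predecessor of $j$ in $\{1,\dots,n\}$, we obtain
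$$\prod_{j=1}^n\frac{\theta_j(1-\theta_{j^-}\nu_j)}{1-\nu_j}\le C_1.$$

The sequences $(\theta_j)$ and $(\nu_j)$ are ordered in the same way. The rearrangement inequality gives $\sum_j(\theta_{j^-}\nu_j)^l\le\sum_j(\theta_j\nu_j)^l$ for every $l\ge1$. Expanding the logarithm, we conclude that
$$\prod_j(1-\theta_{j^-}\nu_j)\ge\prod_j(1-\theta_j\nu_j).$$
Therefore $\prod_{j=1}^nF(\theta_j)\le C_1$, where, with $\nu=(\theta-\bar c)/\bar g$,
$$F(\theta)=\frac{\theta(1-\theta\nu)}{1-\nu}=\theta\Big(\bar g+\theta+\frac{\bar g(1-\bar c-\bar g)}{\bar c+\bar g-\theta}\Big).$$

Because $\bar c+\bar g<1$, the function $F$ is a power series with nonnegative coefficients on $[0,\bar c+\bar g)$, and $F(\theta)/\theta$ is increasing. Let $\tilde\theta$ be the geometric mean of $\theta_1,\dots,\theta_n$. By Hölder's inequality,
$$F(\tilde\theta)^n\le\prod_{j=1}^nF(\theta_j)\le C_1.$$

At $\theta=\bar\lambda$ we have $\nu=1/(1+\bar\lambda)$, so $F(\bar\lambda)=1$. Consequently, either $\tilde\theta\le\bar\lambda$ or $\tilde\theta/\bar\lambda\le F(\tilde\theta)$. In both cases, $\theta_1\cdots\theta_n\le C_1\bar\lambda^n$.

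Finally, $\theta_0$ and $\theta_{n+1}$ are at most one, and the remaining $J-n-2$ factors equal $\bar c<\bar\lambda$. ∎
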